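\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\Sp}{\mathbb{S}}

\title{A Sharp Anchor Threshold for the Privacy of\\ Collaborative Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative data analysis, users apply secret dimensionality reductions to their private data and to a common random anchor dataset, and send the results to an analyst.
The main privacy claim of the framework is that an analyst without an accomplice cannot undo these maps.
This paper determines when the claim is true, for linear maps and randomly oriented data in high dimension.
We derive the exact limit of the best possible reconstruction error, and show that it has a discontinuous transition in the number of anchor samples.
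For uniform anchors, $m$ features and total reduced dimension $d$ between $m^{1/3}$ and $m^{3/4}$, the threshold is approximately $32.9\,m^4/d^3$.
Below it, no attack does asymptotically better than guessing zero.
Above it, the analyst alone recovers at least 80\% of what stolen maps would reveal, up to the order and signs of the features.
For smaller $d$, the threshold jumps through the orders $m^6/d^5, m^8/d^7,\dots$, again with exact constants.
The result also gives the sharp sample complexity of overcomplete independent component analysis with random mixing.
\end{abstract}

\section{Introduction}
\subsection{Background}
Collaborative data analysis \cite{IS20} allows several institutions to train one model after a single upload.
Each user reduces the dimension of its data with a secret map.
It applies the same map to an \emph{anchor dataset}, which all users know and the analyst does not.
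The analyst aligns the users through the images of the anchor dataset.

Imakura et al.\ \cite{source} describe the resulting protection as two layers.
The first is the secrecy of the maps: the analyst sees outputs but no inputs, and is said for this reason to be unable to infer the maps \cite[Theorem 2]{source}.
The second is the dimensionality reduction, which limits the damage when the maps are stolen \cite[Theorem 4]{source}.
Methods such as PCA are designed to retain most of the data, so much depends on the first layer.
Later work continues to rely on it \cite{ODC}.

The argument for the first layer overlooks that the analyst knows the \emph{distribution} of some inputs.
In the usual construction, the anchor entries are independent and uniform \cite[Section 3.1]{SMOTE}.
Each anchor sample then shows the analyst a random point of a projected cube, whose shape depends on the secret maps.
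The question is how many such samples can be released.

\subsection{Main purposes and contributions}
Our purpose is to compute the protection given by the two layers together, against every attack of a non-colluding analyst.
The contributions are the following.
\begin{itemize}
\item We prove that the optimal relative reconstruction error is $1-\rho q_*+o(1)$ (Theorem~\ref{thm:main}).
Here $\rho$ is the fraction of the data that passes the second layer, and $q_*$ is an explicit function of the number of anchor samples that measures the failure of the first.
\item We prove that $q_*=0$ up to a sharp threshold.
This is a privacy guarantee against unlimited computation, and it holds even if the analyst knows the data up to rotations.
\item We give an attack that attains the optimal error above the threshold, using only the messages of the protocol.
Thus the first layer can fail without any collusion.
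\item We obtain the exact threshold and error for polynomially overcomplete independent component analysis (ICA) with random mixing (Corollary~\ref{cor:ica}).
\end{itemize}

\subsection{Related Work}
Recent attacks on collaborative data analysis assume that the anchor dataset is disclosed by a colluding user \cite{NAA} or partly leaked \cite{kernel}.
We assume neither.
Using ICA against multiplicative data perturbation is an old idea.
Liu et al.\ \cite{LKR} proposed dimensionality reduction as a defense against it, and Sang et al.\ \cite{SST} gave attacks based on underdetermined ICA.
Nguyen and Regev \cite{NR} broke signature schemes by learning a parallelepiped from fourth moments.
These works do not prove a sample size below which all attacks fail.

For ICA with as many sensors as sources, Auddy and Yuan \cite{AY} found the optimal order of the sample size.
For $m>d$ sources in dimension $d$, identifiability is studied in \cite{WS}, and sufficient sample sizes are given in \cite{GVX,AGJ}.
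The closest result is that of Anandkumar et al.\ \cite{AGJ}.
The scale $m^4/d^3$ appears there, up to logarithms, as a sufficient condition when $m=o(d^2)$ and a good initialization is supplied.
We do not know of an earlier matching lower bound or exact constant in this model.
Jha et al.\ \cite{JMX} show that maximizing a noiseless random tensor of order $k\in\{3,4\}$ finds its components up to rank about $d^{k-1}$.
Lemma~\ref{lem:geo}(c) is a version of the same phenomenon.

The function $q_*$ comes from rank-one tensor PCA with additive Gaussian noise \cite{LMLKZ,JLM}; see \cite{MR} for fixed rank.
Our attack uses a theorem of \cite{JLM}.
We also borrow Guerra's interpolation and Lindeberg's replacement in the form used for inference in \cite{KXZ}, and the fixed-overlap bound of \cite{EK}.
In our problem there is no additive noise, and the observations carry information in cumulants of every order.
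The main new step is to show that exactly one order matters, and that it need not be the lowest one (Lemmas~\ref{lem:density} and \ref{lem:one}).

\section{Collaborative data analysis}
\subsection{Outline of the protocol}
There are $c$ users.
User $i$ holds data $X_i\in\mathbb{R}^{n_i\times m}$ and labels $Y_i$, and $X$ is the vertical stack of the $X_i$.
From $(X_i,Y_i)$, the user computes a matrix $F_i\in\mathbb{R}^{m\times\widetilde m_i}$ of full column rank.
The users share an anchor dataset $A\in\mathbb{R}^{r\times m}$, and the analyst receives
\[
\widetilde X_i=X_iF_i,\qquad \widetilde X_i^{\rm anc}=AF_i,\qquad Y_i\qquad(i=1,\dots,c).
\]
We assume that the reduction is equivariant: for orthogonal $Q$, replacing $X_i$ by $X_iQ^\T$ replaces $F_i$ by $QF_i$.
This holds whenever $F_i$ is $X_i^\T$ times a matrix computed from $X_iX_i^\T$ and $Y_i$, as for PCA and ridge-regularized discriminant analysis.
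Put
\[
d={\rm rank}[F_1,\dots,F_c],\qquad P_i=F_iF_i^\dagger,\qquad
\rho=\sum_i\|X_iP_i\|_\F^2\big/\|X\|_\F^2 .
\]
An attacker who steals $F_i$ obtains $\widetilde X_iF_i^\dagger=X_iP_i$.
Stealing all maps therefore gives relative error $1-\rho$.

\subsection{Attacking scenario and privacy definition}
We model an analyst who does not know how the data are oriented relative to the feature axes.
Fix arbitrary datasets $X_i^0$ and labels $Y_i$, with maps $F_i^0$, and let
\[
X_i=X_i^0(OQ_i)^\T .
\]
Here $O$ is a uniformly random orthogonal matrix, and $Q_i$ is uniform among the orthogonal matrices with $Q_iF_i^0=F_i^0$.
The matrices $O,Q_1,\dots,Q_c,A$ are independent.
Then $F_i=OF_i^0$, while $\widetilde X_i$, $d$, $\rho$ and the singular values of each $X_i$ are deterministic.

An attack computes a matrix $X'$ from the analyst's view.
In the spirit of the $\varepsilon$-DR privacy used in \cite{source}, we evaluate it by
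\[
\varepsilon(X')=\E\min_\Pi\|X-X'\Pi\|_\F^2\big/\|X\|_\F^2 ,
\]
where $\Pi$ ranges over signed permutation matrices.
The view cannot determine the order and signs of the features, by symmetry.
Granting them to the attacker only strengthens a privacy guarantee.
Note that $\varepsilon(0)=1$.

\subsection{Main theorem}
We consider sequences of problems under the following assumptions.
\begin{itemize}
\item[(A1)] The entries of $A$ are independent copies of a bounded symmetric variable $a$ of variance one.
Its density has bounded variation, and $\E e^{xa}\le e^{x^2/2}$ for real $x$.
\item[(A2)] $d\to\infty$ and $\log m/\log d\to\alpha\in(1,\infty)$, where $\alpha$ is not an odd integer.
\item[(A3)] $\log m\cdot\sum_i\|X_i\|_2^2=o(\|X\|_\F^2)$.
\end{itemize}
The uniform law on $[-\sqrt3,\sqrt3]$ satisfies (A1).
Assumption (A3) holds if every $X_i$ has stable rank much larger than $\log m$.

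Let $\kappa_k$ be the $k$-th cumulant of $a$.
Infinitely many of them are nonzero, by Marcinkiewicz's theorem.
Define
\[
p=\min\{k\text{ even}: k>\alpha+1,\ \kappa_k\ne0\},\qquad
r_0=\frac{p!}{\kappa_p^2}\,\frac{m^p}{d^{p-1}} .
\]
For $\lambda>0$, let $q_*=q_*(\lambda)$ be the largest maximizer on $[0,1)$ of
\[
f(q)=\lambda q^p+q+\log(1-q),\qquad\text{and let}\qquad
\lambda_p=\min_{0<q<1}\frac{-q-\log(1-q)}{q^p}.
\]
Then $q_*=0$ for $\lambda<\lambda_p$.
For $\lambda>\lambda_p$, $q_*$ is the larger root of $\lambda pq^{p-2}(1-q)=1$, so it is continuous and tends to $1$ as $\lambda\to\infty$.
Moreover,
\begin{equation}\label{eq:23}
q_*>2/3\qquad(\lambda>\lambda_p).
\end{equation}
Indeed, $f'(q_*)=0$ and $f(q_*)>0$ give $\frac1p>\frac12-\sum_{k\ge1}\frac{q_*^k}{(k+1)(k+2)}$.
The right side is decreasing in $q_*$ and exceeds $0.32$ at $2/3$, whereas $p\ge4$.

\begin{theorem}\label{thm:main}
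Assume (A1)--(A3), $\alpha>4/3$, and $r/r_0\to\lambda\in(0,\infty)$ with $\lambda\ne\lambda_p$. Then
\[
\inf_{X'}\varepsilon(X')=1-\rho\,q_*(\lambda)+o(1).
\]
The lower bound holds even for attacks that know all $X_i^0$.
The upper bound is attained without this knowledge.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:privacy}.
For the upper bound, use $X'=0$ if $\lambda<\lambda_p$, and Theorem~\ref{thm:attack} otherwise.
\end{proof}

Table~\ref{tab} lists the first two cases for uniform anchors, all of whose even cumulants are nonzero.
\begin{table}[h]
\centering
\caption{Thresholds for uniform anchors with $d=m^{1/\alpha+o(1)}$ (decimals are rounded).}\label{tab}
\begin{tabular}{cccccc}
\toprule
range & $p$ & $\kappa_p$ & $\lambda_p$ & threshold $\lambda_pr_0$ & jump of $q_*$\\ \midrule
$4/3<\alpha<3$ & 4 & $-6/5$ & 1.976 & $32.9\,m^4/d^3$ & $0\to0.80$\\
$3<\alpha<5$ & 6 & $48/7$ & 2.637 & $40.4\,m^6/d^5$ & $0\to0.91$\\ \bottomrule
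\end{tabular}
\end{table}

\begin{corollary}\label{cor:ica}
Let $U\in\mathbb{R}^{m\times d}$ be uniform among matrices with orthonormal columns.
Assume (A1), (A2), $\alpha>4/3$ and $r/r_0\to\lambda\in(0,\infty)\setminus\{\lambda_p\}$.
Over estimators $U'$ computed from the $r$ ICA samples $AU$,
\[
\inf_{U'}\ \E\min_\Pi\|U-\Pi U'\|_\F^2/d\ \to\ 1-q_*(\lambda).
\]
\end{corollary}
\begin{proof}
Take $c=1$, $X_1=U^\T$ and $F_1=X_1^\T$.
\end{proof}

\section{Anchor analysis}
\subsection{Notation}
From now on (A1) and (A2) hold, and $r/r_0\to\lambda\in(0,\infty)$ unless stated otherwise.
The letters $C,\eta$ denote positive constants, and $\ell$ denotes a fixed power of $\log m$.
They may change from line to line.
A quantity is \emph{negligible} if it is $O(m^{-C})$ for every $C$.
We use the standard concentration inequalities and net arguments of \cite{Ver}.

Let $U^0$ be an orthonormal basis of the range of $[F_1^0,\dots,F_c^0]$, and put $U=OU^0$.
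Then $F_i=UE_i$ and $X_iP_i=B_iU^\T$, where $E_i$ and $B_i=\widetilde X_iE_i^\dagger$ are deterministic.
Stacking over the users gives
\begin{equation}\label{eq:split}
X=BU^\T+X^\perp,\qquad \|B\|_\F^2=\rho\|X\|_\F^2,\qquad \|X^\perp\|_\F^2=(1-\rho)\|X\|_\F^2 ,
\end{equation}
and the two terms are orthogonal.
Given the $X_i^0$, the view is equivalent to $AU$.
We denote its rows by $y_1,\dots,y_r$.

We realize $U$ as $G(G^\T G)^{-1/2}$, where $G\in\mathbb{R}^{m\times d}$ is standard Gaussian.
Let $u_j$ be the rows of $U$ and $g_j$ the rows of $G/\sqrt d$.
Let $\Sp$ be the unit sphere of $\mathbb{R}^d$, with uniform probability measure $dv$.
The dot product is bilinear on $\mathbb{C}^d$.
For even $k$, put
\begin{gather*}
T_k=\sum_ju_j^{\otimes k},\qquad s_k(z)=\sum_j(u_j\cdot z)^k,\qquad b_k=(k-1)!!\,m/d^{k/2},\\
\Gamma_k(v)=\max_{|J|=K}\sum_{j\in J}(g_j\cdot v)^k,\qquad K=\lceil2d^{2/3}\rceil .
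\end{gather*}
Finally, put $\theta=\kappa_p(d/m)^{p/2}/\sqrt{p!}$, so that $r\theta^2/d\to\lambda$.

\subsection{Geometry of the secret maps}
\begin{lemma}\label{lem:geo}
The following hold with probability tending to one.
\begin{itemize}
\item[(a)] $\|G^\T G/m-I\|_2\le C\sqrt{d/m}$, and the Gram matrix of any $K$ of the $g_j$ is within $o(1)$ of $I$ in spectral norm.
\item[(b)] For every $z\in\mathbb{C}^d$, at least $m/2$ indices satisfy $|u_j\cdot z|^2\ge|z|^2/(10m)$.
\item[(c)] For fixed even $k>\alpha+1$, we have $(m/d)^{k/2}s_k(v)=b_k+\Gamma_k(v)+o(1)$ uniformly on $\Sp$.
\end{itemize}
\end{lemma}
By (a), $|g_j|=1+o(1)$ and $\sqrt{m/d}\,u_j=g_j+o(1)$ uniformly in $j$.
Also, $\Gamma_k^{1/k}$ is a seminorm bounded by $(1+o(1))|v|$.
\begin{proof}
Part (a) follows from the singular value bounds for Gaussian matrices and a union bound, because $K\log m=o(d)$.

The sets $\{x:|x\cdot v|\ge1/2\}$, $v\in\Sp$, have Gaussian measure above $0.6$ and VC dimension $O(d)=o(m)$.
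Hence each contains at least half of the rows of $G$.
Applying this and (a) to the larger of ${\rm Re}\,z$ and ${\rm Im}\,z$ gives (b).

For (c), let $\chi(x)=\min(|x|,d^{-1/3})^k$.
For $v\in\Sp$, the sum $\sum_j\chi(g_j\cdot v)$ has mean $b_k+o(1)$, variance at most $Cm/d^k$, and terms at most $d^{-4/3}$.
By Bernstein's inequality, it deviates by a fixed $\delta>0$ with probability at most
\[
2\exp\{-\eta\min(\delta^2d^k/m,\ \delta d^{4/3})\}\le\exp(-d^{1+\eta}).
\]
A net of mesh $m^{-2}$ shows that the sum is $b_k+o(1)$ uniformly on $\Sp$.
By (a), fewer than $K$ indices have $|g_j\cdot v|>d^{-1/3}$. Therefore
\[
\sum_j(g_j\cdot v)^k=\sum_j\chi(g_j\cdot v)+\Gamma_k(v)+O(Kd^{-4/3})=b_k+\Gamma_k(v)+o(1).
\]
Finally, $(m/d)^{k/2}s_k(v)$ is the left side evaluated at $(G^\T G/m)^{-1/2}v=v+O(\sqrt{d/m})$.
By homogeneity, this changes the value by $O((b_k+1)\sqrt{d/m})+o(1)$, which is $o(1)$ since $m=o(d^{k-1})$.
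\end{proof}

For each $J$ of size $K$, take a symmetric $1/m$-net of the unit sphere of ${\rm span}\{g_j:j\in J\}$.
Let $\mathcal W$ be the union of these nets and the points $\pm g_j/|g_j|$.
Under (a),
\begin{equation}\label{eq:W}
\log|\mathcal W|=O(d^{2/3}\log m),\qquad
\max_j|g_j\cdot v|\le\Gamma_p(v)^{1/p}\le\Gamma_2(v)^{1/2}\le\max_{w\in\mathcal W}w\cdot v+o(1)
\end{equation}
uniformly on $\Sp$.

\subsection{Distribution of one anchor representation}
Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^d$.
Let $L$ be the density of $y_1$ given $G$ with respect to $\gamma$.
It is bounded and compactly supported.
Let $d\mu=\pi^{-d}e^{-|z|^2}dz$ on $\mathbb{C}^d$.
We write $\|\cdot\|$ for the norms of $L^2(\gamma)$ and $L^2(\mu)$, and for the Euclidean norm of a tensor.

The Bargmann transform $\mathcal BL(z)=\int L(y)e^{z\cdot y-z\cdot z/2}d\gamma(y)$ is an isometry from $L^2(\gamma)$ into $L^2(\mu)$ that maps Hermite polynomials to monomials \cite{Bar}.
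Since $s_2(z)=z\cdot z$,
\[
\Phi(z):=\mathcal BL(z)=\prod_j\psi(u_j\cdot z),\qquad \psi(\zeta)=e^{-\zeta^2/2}\,\E e^{\zeta a}.
\]
The $s_k$ are orthogonal in $L^2(\mu)$, with $\|s_k\|^2=k!\|T_k\|^2$.
We also use Gaussian hypercontractivity \cite[Chapters 5--6]{Jan}.
For a polynomial of bounded degree, it says that the $L^4$ norm is at most $C$ times the $L^2$ norm, and that exceeding $m^\eta$ times the $L^2$ norm has negligible probability.

\begin{lemma}\label{lem:density}
With probability tending to one, $\log\|L\|^2\le C(d^4/m^3+\log m)$.
If $\alpha>4/3$, there is a constant $k_0\ge p$ such that, with probability tending to one, $V=\sum_{k=4,6,\dots,k_0}\kappa_ks_k/k!$ satisfies
\[
\|V\|\le m^{-\eta},\qquad \Big\|\Phi-\sum_{l=0}^{k_0}V^l/l!\Big\|\le m^{-10p}.
\]
\end{lemma}
\begin{proof}
Let $\mathbb B=\{|z|^2\le C_0d\}$, where $C_0$ is a large constant.

\emph{Step 1: outside $\mathbb B$.}
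We first show that
\begin{equation}\label{eq:psi}
|\psi(\zeta)|^2e^{-|\zeta|^2}=|\E e^{\zeta a}|^2e^{-2({\rm Re}\,\zeta)^2}\le(1+\eta|\zeta|^2)^{-1}\qquad(\zeta\in\mathbb C).
\end{equation}
The left side is $1-|\zeta|^2+O(|\zeta|^4)$ near zero.
It is less than one at every $\zeta\ne0$, by (A1) if ${\rm Re}\,\zeta\ne0$, and because $a$ has a density otherwise.
It is $O(|\zeta|^{-2})$, since integration by parts gives $|\E e^{\zeta a}|\le Ce^{C|{\rm Re}\,\zeta|}/|\zeta|$.
These facts and continuity give \eqref{eq:psi}.

Now use $\sum_j|u_j\cdot z|^2=|z|^2$, Lemma~\ref{lem:geo}(b), and $(1+\eta x/m)^{m/2}\ge(\eta x/(4d))^{2d}$ for $m\ge4d$. We obtain
\[
\int_{\mathbb B^c}|\Phi|^2d\mu\le\int_{C_0d}^\infty\frac{x^{d-1}}{(d-1)!}\Big(1+\frac{\eta x}m\Big)^{-m/2}dx
\le\Big(\frac{16e}{\eta^2C_0}\Big)^d\le e^{-d}.
\]

\emph{Step 2: a fourth moment inside $\mathbb B$.}
Fix $z\in\mathbb B$.
The vector $Uz$ is a linear function of a uniform orthonormal $2$-frame in $\mathbb{R}^m$.
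A block $M$ of $k$ rows of this frame has density
\[
(2\pi)^{-k}\frac{(m-2)!}{(m-k-2)!}\det(I_2-M^\T M)^{(m-k-3)/2}
\]
on $\{\|M\|_2<1\}$ \cite{DEL}.
Its ratio to the density of independent $N(0,1/m)$ entries is largest at $M^\T M=\frac{k+3}mI_2$.
By Stirling's formula, this ratio is at most $C$ for $k\le\lceil m/2\rceil$.
Split the product $\Phi$ into two halves and apply the Cauchy--Schwarz inequality. This gives
\[
\E|\Phi(z)|^4\le C\big(\E|\psi(\zeta)|^8\big)^{m/2},\qquad \zeta=g\cdot z/\sqrt m,\quad g\sim\gamma .
\]
The function $h=\psi^4-1$ is entire and even, and $|h(\zeta)|\le C|\zeta|^4e^{C|\zeta|^2}$.
Thus $\E|h(\zeta)|^2\le Cd^4/m^4$.
The moments $\E\zeta^k$ equal those of $(z\cdot z/m)^{1/2}$ times a real standard normal variable.
Termwise integration therefore gives $|\E h(\zeta)|\le C|z\cdot z|^2/m^2$.
Since $|\psi|^8=1+2{\rm Re}\,h+|h|^2$,
\[
\E|\Phi(z)|^4\le C\exp\big(C|z\cdot z|^2/m+Cd^4/m^3\big).
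\]
Bernstein's inequality gives $\mu(|z\cdot z|>x)\le4e^{-\eta x^2/d}$ for $x\le C_0d$.
As $d=o(m)$, the integral of the last bound over $\mathbb B$ is at most $Ce^{Cd^4/m^3}$.
By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:L4}
\int_{\mathbb B}|\Phi|^4d\mu\le m\,e^{Cd^4/m^3}.
\end{equation}
Together with Step 1, this proves the first claim.

\emph{Step 3: the expansion.}
Let $\alpha>4/3$. For even $k\ge4$,
\[
\|T_k\|^2=\sum_{j,l}(u_j\cdot u_l)^k\le\sum_ls_4(u_l)\le C\frac{d^2}m\max_\Sp s_4 .
\]
If $\alpha<3$, Lemma~\ref{lem:geo}(c) gives $\max_\Sp s_4\le C(1/m+d^2/m^2)$.
If $\alpha>3$, we use $\max_\Sp s_4\le\max_j|u_j|^2\le2d/m$.
In both cases $\|T_k\|\le m^{-3\eta_0}$ and $|u_j|\le m^{-3\eta_0}$ for some $\eta_0>0$ depending only on $\alpha$.

Hence, for any fixed $k_0$, we have $\|V\|\le m^{-2\eta_0}$.
Outside a set of negligible $\mu$-measure, $|V(z)|$ and all $|u_j\cdot z|$ are at most $m^{-\eta_0}$.
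At such $z$, the expansion $\log\psi(\zeta)=\sum_{k\ge4}\kappa_k\zeta^k/k!$ shows that $\Phi-\sum_{l\le k_0}V^l/l!=O(m^{1-\eta_0k_0})$.
The exceptional set contributes a negligible amount to the $L^2$ norm.
For $\Phi$, this follows from Step 1, \eqref{eq:L4} and the Cauchy--Schwarz inequality.
For the polynomial, it follows from hypercontractivity.
A large even $k_0$ completes the proof.
\end{proof}

Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{lem:geo} and \ref{lem:density} hold, with Lemma~\ref{lem:geo}(c) for $p\le k\le k_0$.
We take $k_0=p$ if $\alpha\le4/3$.
We fix deterministic sequences for the $o(1)$ terms so that $\Pr(\mathcal G)\to1$.
This event depends only on $G$, and all estimates below are uniform on it.

\subsection{Sample cumulants}
Let $\tau$ clip a real number to $[-\log m,\log m]$.
Let $\widehat\kappa(v)$ be the $p$-th cumulant of the empirical distribution of $\tau(v\cdot y_1),\dots,\tau(v\cdot y_r)$.
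Let ${\rm He}_k$ be the monic Hermite polynomials and $\phi={\rm He}_p\circ\tau/\sqrt{p!}$.
With $S=r^{-1}\sum_ty_ty_t^\T$, define
\begin{equation}\label{eq:D}
D(v)=\frac{\widehat\kappa(S^{-1/2}v)}{\sqrt{p!}\,\theta}-b_p,\qquad
\Xi(v)=\frac1{r\theta}\sum_{t=1}^r\big\{\phi(v\cdot y_t)-\E[\phi(v\cdot y_t)\mid G]\big\}.
\end{equation}
Both functions are always bounded by $m^C$.

\begin{lemma}\label{lem:D}
Condition on $G\in\mathcal G$.
Outside an event of negligible probability, $\|S-I\|_2\le C|\theta|$ and $D=\Gamma_p+\Xi+o(1)$ uniformly on $\Sp$.
Moreover, for fixed $\eta>0$, $\Xi(v)-\Xi(v')=o(1)$ uniformly over $|v|,|v'|\le2$ with $|v-v'|\le m^{-\eta}$.
\end{lemma}
\begin{proof}
The vector $y_t$ is isotropic, $\E e^{v\cdot y_t}\le e^{|v|^2/2}$, and $|y_t|\le C\sqrt m$.
The bound on $S$ is the standard covariance estimate, since $\sqrt{d/r}\asymp|\theta|$.
All functions of $v$ below are $m^C$-Lipschitz, so it suffices to take union bounds over nets of $e^{Cd\log m}$ points.
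Bernstein's inequality then gives $|\Xi(v)-\Xi(v')|\le\ell(m^{-\eta}+|\theta|)$.

For $1\le k\le p$, let $e_k=\E[{\rm He}_k(v\cdot y_1)\mid G]$ and $\widehat e_k=r^{-1}\sum_t{\rm He}_k(\tau(v\cdot y_t))$.
Clipping changes the expectations by negligible amounts, so Hoeffding's inequality gives $|\widehat e_k-e_k|\le\ell|\theta|$ uniformly.
Suppose $|v|=1+O(|\theta|)$.
The cumulants of $v\cdot y_1$ of order $k\ge3$ are $O(\max_j|u_j|^{k-2})$, so $|e_k|\le m^{-\eta}$.

For any law, the $p$-th cumulant equals the $p$-th Hermite moment plus a polynomial in the lower Hermite moments that has no constant or linear term.
This follows by taking the logarithm of the generating function of the Hermite moments.
Consequently,
\[
\widehat\kappa(v)=\kappa_ps_p(v)+\widehat e_p-e_p+o(\theta)
=\sqrt{p!}\,\theta\,\big\{(m/d)^{p/2}s_p(v)+\Xi(v)+o(1)\big\}.
\]
Apply this at $S^{-1/2}v$ for $v\in\Sp$.
The claim follows from Lemma~\ref{lem:geo}(c), the bound $b_p|\theta|=O(m^{1-p/2})$, and the increment bound for $\Xi$.
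\end{proof}

Let $W$ be the centered Gaussian field on $\Sp$ with covariance $(v\cdot v')^p$.
For a probability measure $\nu$ on $\Sp$, a bounded function $\varphi$, and $0<\beta\le\log^2m$, put
\[
\Lambda(\zeta)=\frac1{\beta d}\log\int e^{\beta d(\varphi(v)+\zeta(v))}d\nu(v).
\]

\begin{lemma}\label{lem:univ}
Condition on $G\in\mathcal G$.
Then $\Lambda(\Xi)-\E\Lambda(\Xi)$ is sub-Gaussian with variance proxy $\ell/d$, and
$\E\Lambda(\Xi)=\E\Lambda(W/\sqrt{\lambda d})+o(1)$, uniformly in $\nu,\varphi,\beta$.
\end{lemma}
\begin{proof}
Changing one $y_t$ changes $\Lambda(\Xi)$ by at most $\ell/(r|\theta|)$.
The bounded differences inequality gives the first claim.

For the second, replace the $r$ summands of $\Xi$, one at a time, by independent copies of $W$.
The joint cumulants of $(v\cdot y_t,v'\cdot y_t)$ of fixed order at least three are $O(m^{-\eta})$.
Hence a summand has covariance $(v\cdot v')^p+O(m^{-\eta})$.
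Expand $\Lambda$ to third order in the summand $\zeta$ being replaced.
The $k$-th derivative in the direction $\zeta/(r\theta)$ is $(\beta d)^{k-1}(r\theta)^{-k}$ times the $k$-th cumulant of $\zeta(v)$ under the current Gibbs measure.
Let $\langle\cdot\rangle$ be the Gibbs average without this summand.

The first-order terms have mean zero.
The means of the second-order terms differ by $O(\beta d\,m^{-\eta}/(r\theta)^2)$.
In the integral remainder, Jensen's inequality bounds the third cumulant by $8\langle|\zeta|^3e^{x\zeta}\rangle\langle e^{-x\zeta}\rangle$, where $|x|\le\beta d/(r|\theta|)\le\ell|\theta|$.
This has expectation at most $\ell$ for both kinds of summand.
Summing over $t$, the total error is $O(\beta m^{-\eta}+\ell\beta^2|\theta|)=o(1)$.
The resulting field is distributed as $W/\sqrt{r\theta^2}$.
Replacing $r\theta^2$ by $\lambda d$ costs $o(1)$, because $\E\max|W|\le C\sqrt d$.
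\end{proof}

\section{Attack analysis}
\subsection{Outline of the attack}
The directions $g_j$ of the features appear as peaks of the sample cumulant $D$.
Algorithm~\ref{alg} collects one point from each peak and uses these points to invert the maps.

\begin{algorithm}[h]
\caption{Reconstruction by a non-colluding analyst, with tolerance $\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $Z\in\mathbb{R}^{r\times d}$ uniformly among the matrices with $Z^\T Z=rI$ and the same range as $[\widetilde X_1^{\rm anc},\dots,\widetilde X_c^{\rm anc}]$.
\STATE For $v\in\Sp$, compute $D(v)$ as in \eqref{eq:D} from the $p$-th cumulant of the clipped entries of $Zv$.
\STATE In $\mathcal C=\{v:D(v)\ge\max D-\delta\}$, choose a maximal subset with pairwise $|v\cdot v'|\le1/3$.
\STATE If it has $m$ points, stack the rows $\sqrt{q_*d/m}\;v^\T$ and cap the singular values at one to get $U'$. Otherwise set $U'=0$.
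\STATE Output $X_i'=\widetilde X_i\,(Z^\T\widetilde X_i^{\rm anc}/r)^\dagger\,U'^\T$ for each $i$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical evaluation for the attack}
We use the following result of Jagannath, Lopatto and Miolane \cite[Theorem 1.2]{JLM}.
\begin{quote}
Let $w\in\Sp$ and $x>\sqrt{\lambda_p}$.
As $d\to\infty$, the maximum over $\Sp$ of $x(w\cdot v)^p+W(v)/\sqrt d$ converges in probability to a constant, and the maximizer satisfies $|w\cdot v|\to\sqrt{q_*(x^2)}$ in probability.
\end{quote}
Let $\lambda>\lambda_p$.
By this result and Gaussian concentration, the limit
\[
\mathcal E(x)=\lim\E\max_{v\in\Sp}\big\{x(w\cdot v)^p+W(v)/\sqrt{\lambda d}\big\}
\]
exists for $x$ near one.
It is convex and has the continuous subgradient $q_*(\lambda x^2)^{p/2}$.
Hence $\mathcal E'(1)=q_*^{p/2}$.

\begin{theorem}\label{thm:attack}
Assume (A1), (A2) and $\lambda>\lambda_p$.
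If $\delta\to0$ slowly enough, Algorithm~\ref{alg} satisfies $\varepsilon(X')\le1-\rho q_*+o(1)$.
\end{theorem}
\begin{proof}
We have $Z=AUS^{-1/2}\Omega$ for an independent uniform orthogonal matrix $\Omega$.
Equivalently, $Z=AU_\Omega S_\Omega^{-1/2}$ with $U_\Omega=U\Omega$ and $S_\Omega=\Omega^\T S\Omega$.
The pair $(A,G\Omega)$ is independent of $\Omega$ and distributed as $(A,G)$.
In Step 1, we apply the lemmas to this pair.

\emph{Step 1: recovering the features.}
Fix a small $\delta>0$ and let $h=\sqrt\delta$.
Apply Lemma~\ref{lem:univ} with $\nu$ uniform on a $1/m$-net of $\Sp$ and $\beta=\log^2m$.
Then $\Lambda$ is within $O(1/\log m)$ of the maximum over the net.
We pass from the net to $\Sp$ by Lemma~\ref{lem:D} for $\Xi$, and by the $O(\sqrt d)$ expected Lipschitz constant for $W$.
By \eqref{eq:W} and a union bound, with probability tending to one,
\[
\max_{v\in\Sp}\{x(w\cdot v)^p+\Xi(v)\}=\mathcal E(x)+o(1)\qquad\text{for all }w\in\mathcal W,\ x\in\{1,1\pm h\}.
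\]
Using \eqref{eq:W} again,
\begin{equation}\label{eq:env}
x\Gamma_2(v)^{p/2}+\Xi(v)\le\mathcal E(x)+o(1)\qquad\text{for all }v\in\Sp .
\end{equation}
Let $v_j$ be the maximizer for $w=g_j/|g_j|$ and $x=1$.
By \eqref{eq:W} and \eqref{eq:env}, the numbers $(g_j\cdot v_j)^p$, $\Gamma_p(v_j)$ and $\Gamma_2(v_j)^{p/2}$ agree up to $o(1)$.
By Lemma~\ref{lem:D}, both $D(v_j)$ and $\max D$ are $\mathcal E(1)+o(1)$.
Thus every $v_j$ lies in $\mathcal C$.

Any $v\in\mathcal C$ satisfies $\Gamma_p(v)+\Xi(v)\ge\mathcal E(1)-2\delta$.
Comparing with \eqref{eq:env} gives
\[
0\le\Gamma_2(v)^{p/2}-\Gamma_p(v)\le3\delta,\qquad
\pm h\,\Gamma_2(v)^{p/2}\le\mathcal E(1\pm h)-\mathcal E(1)+3\delta .
\]
Write $o_\delta$ for errors that vanish uniformly when $d\to\infty$ and then $\delta\to0$.
We obtain $\Gamma_2(v)=q_*+o_\delta$ and $\Gamma_p(v)=q_*^{p/2}+o_\delta$.
Since $\Gamma_p(v)\le\Gamma_2(v)\max_j|g_j\cdot v|^{p-2}$, one index $j=j(v)$ has $(g_j\cdot v)^2=q_*+o_\delta$, and all other indices have $g_j\cdot v=o_\delta$.
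In particular, $j(v_j)=j$.

Decompose $v,v'\in\mathcal C$ along $g_{j(v)}$ and $g_{j(v')}$, respectively.
If $j(v)=j(v')$, then $|v\cdot v'|\ge2q_*-1-o_\delta$.
Otherwise, $|v\cdot v'|\le1-q_*+o_\delta$.
By \eqref{eq:23}, the value $1/3$ separates these cases.
The algorithm therefore selects exactly one point for each $j$.
With the right sign, this point satisfies $|g_j\mp\sqrt{q_*}\,v|^2=1-q_*+o_\delta$.

Capping the singular values is the projection onto a convex set containing all signed row permutations of $U_\Omega$, so it does not increase the error.
It also bounds the squared error by $4d$ on the failure event.
Letting $\delta\to0$ slowly, we get a signed permutation $\Pi$, depending only on $(A,G\Omega)$, such that
\[
\E\|\Delta\|_\F^2\le d\,(1-q_*+o(1)),\qquad \Delta=U_\Omega-\Pi^\T U'.
\]

\emph{Step 2: recovering the data.}
The output is $X_i'=B_i'U'^\T$, where $B_i'=\widetilde X_i(S_\Omega^{1/2}\Omega^\T E_i)^\dagger$.
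Neither $B_i$ nor $B_i'$ changes if $F_i$ is multiplied on the right by an invertible matrix.
We may thus assume that $E_i$ has orthonormal columns.
Then $\|B_i'\|_\F\le\|S^{-1/2}\|_2\|B_i\|_\F$ always, and $\|B_i'-B_i\Omega\|_\F\le C|\theta|\|B_i\|_\F$ outside the negligible event of Lemma~\ref{lem:D}.
(The bound on $S$ there holds for every $G$.)

For $v\in\Sp$, the variable $v\cdot y_t$ has conditional density at most $C\sqrt m$.
A net argument gives $\Pr(\|S^{-1}\|_2\ge x^{-2})\le(C\sqrt m/x)^d(C\sqrt m\,x)^{r/2}$ for $x\le1$, so $\E\|S^{-1}\|_2^2\le m^C$.
It follows that $\E\|B'-B\Omega\|_\F^2=o(\|X\|_\F^2)$.
Now
\[
X-X'\Pi=X^\perp+B\Omega\Delta^\T+(B\Omega-B')U'^\T\Pi .
\]
Averaging over the $Q_i$, the term $X^\perp$ has mean zero given the other terms.
Since $\Omega$ is independent of $\Delta$, we have $\E\|B\Omega\Delta^\T\|_\F^2=\|B\|_\F^2\,\E\|\Delta\|_\F^2/d$.
By \eqref{eq:split}, $\varepsilon(X')\le(1-\rho)+\rho(1-q_*)+o(1)$.
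\end{proof}

\section{Privacy analysis}
We measure the analyst's uncertainty by how much an additional weak observation of $G$ would teach.
This requires an upper bound on the information without that observation, and a lower bound on the information with it.

We work in an auxiliary model.
If $G\notin\mathcal G$, the $y_t$ are replaced by independent samples of $\gamma$.
The analyst also receives a message $\Sigma$.
It contains the indicator of $\mathcal G$, and the entries of $T_k$ for even $4\le k<\alpha+1$, rounded to multiples of $m^{-20p}$.
The entropy of $\Sigma$ is $o(md)$, because $d^k\log m=o(md)$ for these $k$.
This is why the cumulants of low order do not matter, although they are easier to estimate.

Let $G_s=\sqrt s\,G+N$, where $N$ is independent standard Gaussian noise. Put
\[
\mathcal F_{t,s}=(\Sigma,y_1,\dots,y_t,G_s),\qquad
\mathcal I(t,s)=I(G;\mathcal F_{t,s}),\qquad
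R(t,s)=\frac{\E\|\E[G\mid\mathcal F_{t,s}]\|_\F^2}{md}.
\]
The I-MMSE identity \cite{GSV} and its derivative \cite{PP} give
\begin{equation}\label{eq:immse}
\partial_s\mathcal I=\frac{md}2(1-R),\qquad
0\le\partial_sR=\frac{\E\|{\rm Cov}(G\mid\mathcal F_{t,s})\|_\F^2}{md}\le3md .
\end{equation}

\subsection{Upper bound for the leaked information}
\begin{lemma}\label{lem:one}
If $\alpha>4/3$, then uniformly in $t$ and $s$,
\[
\mathcal I(t+1,s)-\mathcal I(t,s)\le\frac{m\theta^2}2\big(1-R(t,s)^p+o(1)\big).
\]
\end{lemma}
\begin{proof}
The left side is $I(G;y_{t+1}\mid\mathcal F)$, where $\mathcal F=\mathcal F_{t,s}$.
The event $\mathcal G$ is determined by $\mathcal F$, and its complement contributes zero.
Condition on a value of $\mathcal F$ in $\mathcal G$.
Let $G'$ be a conditionally independent copy of $G$, and mark the objects built from it with a prime.

We first compare $L$ and $L'$.
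For even $4\le k<p$, either $\kappa_k=0$, or $k<\alpha+1$ and the message $\Sigma$ forces $\|T_k-T_k'\|\le m^{-10p}$.
For even $p\le k\le k_0$, the constant $b_k$ of Lemma~\ref{lem:geo}(c) cancels in $s_k-s_k'$.
Using $\Gamma_k(g_j)\le1+o(1)$ and $\Gamma_k'(g_j)\ge(g_j\cdot g_j')^k$, we get
\[
\|T_k-T_k'\|^2=\sum_j(s_k-s_k')(u_j)+\sum_j(s_k'-s_k)(u_j')
\le2\Big(\frac dm\Big)^k\sum_j\big\{1-(g_j\cdot g_j')^k+o(1)\big\}.
\]
Next, $\sum_{l\le k_0}(V^l-V'^l)/l!$ equals $V-V'$ times a polynomial of bounded degree that is within $o(1)$ of $1$ in norm.
By hypercontractivity and Lemma~\ref{lem:density},
$\|L-L'\|\le(1+o(1))\|V-V'\|+2m^{-10p}$.
Since $\|V-V'\|^2=\sum_k\kappa_k^2\|T_k-T_k'\|^2/k!$, only $k=p$ contributes at leading order:
\begin{equation}\label{eq:LL}
\|L-L'\|^2\le2m\theta^2\Big\{1-\frac1m\sum_j(g_j\cdot g_j')^p+o(1)\Big\}.
\end{equation}

We now pass to relative entropy.
Let $\bar L=(1-m^{-10p})\E[L\mid\mathcal F]+m^{-10p}$.
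The conditional mutual information is at most the conditional mean of
\begin{equation}\label{eq:KL}
\int\big\{L\log(L/\bar L)-L+\bar L\big\}\,d\gamma .
\end{equation}
By Lemma~\ref{lem:density}, each of $L-1$ and $\bar L-1$ is a polynomial of bounded degree and norm $O(m^{-\eta})$, plus a remainder of norm $O(m^{-10p})$.
So both are at most $1/\log m$ in absolute value outside a set $\mathcal A$ with $\gamma(\mathcal A)\le m^{-19p}$.
Outside $\mathcal A$, the integrand in \eqref{eq:KL} is at most $(\frac12+o(1))(L-\bar L)^2$.
On $\mathcal A$, it is at most $C(L+L^{3/2})\log m+\bar L$.
As $\|L\|,\|\bar L\|\le2$, H\"older's inequality bounds the contribution of $\mathcal A$ by $C\gamma(\mathcal A)^{1/4}\log m=o(m\theta^2)$.

The conditional variance of $L$ is half of $\E[\|L-L'\|^2\mid\mathcal F]$. Hence
\[
I(G;y_{t+1}\mid\mathcal F)\le\big(\tfrac14+o(1)\big)\E\big[1_{\mathcal G}\|L-L'\|^2\big]+o(m\theta^2).
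\]
Insert \eqref{eq:LL}.
We may drop $1_{\mathcal G}$, since $\Pr(\mathcal G)\to1$ and $g_j\cdot g_j'$ has bounded moments.
Finally, $p$ is even and $\frac1m\sum_j\E\,g_j\cdot g_j'=R(t,s)$, so Jensen's inequality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\alpha>4/3$, then $\mathcal I(r,0)\le\frac{md}2\{\lambda-\max f+o(1)\}$.
\end{lemma}
\begin{proof}
Put $\sigma=\lambda pq_*^{p-1}=q_*/(1-q_*)$ and $\sigma_t=\sigma(1-t/r)$.
Since $md/r\asymp m\theta^2\to0$, \eqref{eq:immse} shows that $R(t,\cdot)$ varies by $o(1)$ on $[\sigma_{t+1},\sigma_t]$.
With $R=R(t,\sigma_{t+1})$, Lemma~\ref{lem:one} and \eqref{eq:immse} give
\[
\mathcal I(t+1,\sigma_{t+1})-\mathcal I(t,\sigma_t)\le\frac{md}{2r}\big\{\lambda(1-R^p)-\sigma(1-R)+o(1)\big\}.
\]
The function $\lambda(1-R^p)-\sigma(1-R)$ is concave and is largest at $R=q_*$.
Sum over $t$, and use $\mathcal I(0,\sigma)\le\frac{md}2\log(1+\sigma)+o(md)$.
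The claim follows because $\log(1+\sigma)+\lambda(1-q_*^p)-\sigma(1-q_*)=\lambda-f(q_*)$.
\end{proof}

\subsection{Lower bound for the leaked information}
\begin{lemma}\label{lem:lower}
For fixed $s>0$, $\mathcal I(r,s)\ge\frac{md}2\{\lambda+s-\max_q(f(q)+sq)-o(1)\}$.
\end{lemma}
\begin{proof}
Let $\mathcal F=\mathcal F_{r,s}$ and $\xi(q)=\lambda q^p+sq$.
The rows of $G$ are independent, so $\mathcal I(r,s)\ge\sum_jI(g_j;\mathcal F)$.
Fix $j$, and write the $j$-th row of $G_s$ as $\sqrt{sd}\,g_j+n$.
The function
\[
H(v)=1_{\mathcal G}\big\{\lambda d\,D(v)+sd\,g_j\cdot v+\sqrt{sd}\;n\cdot v\big\}
\]
is determined by $\mathcal F$.
Since $g_j/|g_j|$ is uniform on $\Sp$, nonnegativity of relative entropy gives
\[
I(g_j;\mathcal F)\ge\E H(g_j/|g_j|)-\E\log\int e^{H}dv .
\]
By Lemma~\ref{lem:D}, the first term is $d(\xi(1)+o(1))$, because $\Xi$ and $n$ are centered given $G$.
The exceptional event of that lemma does not affect expectations, as $|D|,|\Xi|\le m^C$.
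It remains to prove
\begin{equation}\label{eq:free}
\frac1d\,\E\log\int e^Hdv\le\frac12\Big\{\xi(1)+\max_q\big(f(q)+sq\big)\Big\}+o(1).
\end{equation}

The right side is nonnegative up to $o(1)$, so we may condition on $G\in\mathcal G$.
By Lemma~\ref{lem:D} and \eqref{eq:W},
\[
H(v)\le d\,\xi\Big(\max_{w\in\mathcal W}w\cdot v\Big)+\lambda d\,\Xi(v)+\sqrt{sd}\;n\cdot v+o(d).
\]
Assign each $v$ to a maximizing $w$, and round $w\cdot v$ down to $\omega\in\{0,1/d,\dots,1-1/d\}$. Then
\[
\frac1d\log\int e^Hdv\le\max_{w,\omega}\Big\{\xi(\omega)+\frac1d\log\int_{w\cdot v\ge\omega}e^{\lambda d\,\Xi(v)+\sqrt{sd}\,n\cdot v}dv\Big\}+o(1).
\]
The maximum has $\exp(O(d^{2/3}\log m))$ terms.
Each is sub-Gaussian about its mean with variance proxy $\ell/d$, by Lemma~\ref{lem:univ} and Gaussian concentration in $n$.
We may therefore move the expectation inside the maximum at a cost of $o(1)$.
By Lemma~\ref{lem:univ}, we may then replace the exponent by a centered Gaussian field $H_1$ with covariance $d\,\xi(v\cdot v')$.

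Fix $w,\omega$. Put $\sigma=\xi'(\omega)$ and $H_0(v)=\sqrt{\sigma d}\,n'\cdot v$, where $n'\sim\gamma$ is independent.
Gaussian integration by parts gives
\[
\frac{\partial}{\partial x}\,\frac1d\,\E\log\int_{w\cdot v\ge\omega}e^{\sqrt xH_1+\sqrt{1-x}H_0}dv
=\frac12\big\{\xi(1)-\sigma-\E\langle\xi(v\cdot v')-\sigma\,v\cdot v'\rangle\big\},
\]
where $v,v'$ are independent samples of the Gibbs measure.
Since $\xi$ is convex on $[-1,1]$, this is at most $\frac12\{\xi(1)-\sigma-\xi(\omega)+\sigma\omega\}$.

At $x=0$, bound the indicator of $\{w\cdot v\ge\omega\}$ by $e^{\sigma d(w\cdot v-\omega)}$.
The norm of $\sqrt{\sigma/d}\,n'+\sigma w$ converges in mean to $\sqrt{\sigma+\sigma^2}$.
Laplace's method on the sphere gives, uniformly in $\omega$,
\begin{align*}
\frac1d\,\E\log\int_{w\cdot v\ge\omega}e^{H_0}dv
&\le-\sigma\omega+\max_{|u|<1}\big\{u\sqrt{\sigma+\sigma^2}+\tfrac12\log(1-u^2)\big\}+o(1)\\
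&=\sigma(1-\omega)-\tfrac12\log(1+\sigma)+o(1).
\end{align*}
So the term $(w,\omega)$ has mean at most $\frac12\{\xi(1)+\xi(\omega)+\sigma(1-\omega)-\log(1+\sigma)\}+o(1)$.
Let $q=\sigma/(1+\sigma)$.
Convexity gives $\xi(\omega)-\sigma\omega\le\xi(q)-\sigma q$, and hence
\[
\xi(\omega)+\sigma(1-\omega)-\log(1+\sigma)\le\xi(q)+q+\log(1-q)=f(q)+sq .
\]
This proves \eqref{eq:free}. All estimates are uniform in $j$.
\end{proof}

\subsection{Privacy against the non-colluding analyst}
\begin{theorem}\label{thm:privacy}
Assume (A1)--(A3). Consider any attack, which may know all $X_i^0$.
\begin{itemize}
\item[(a)] If $\alpha>4/3$ and $r/r_0\to\lambda\in(0,\infty)$, then $\varepsilon(X')\ge1-\rho q_*(\lambda)-o(1)$.
\item[(b)] If $1<\alpha<4/3$ and $r=o(m^4/d^3)$, then $\varepsilon(X')\ge1-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: uncertainty about $G$.}
For $0<s<1$, \eqref{eq:immse} gives
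\[
(\sqrt s-s)R(r,s)\le\int_0^{\sqrt s}R(r,x)\,dx=\sqrt s-\frac2{md}\big\{\mathcal I(r,\sqrt s)-\mathcal I(r,0)\big\}.
\]
In case (a), Lemmas~\ref{lem:upper} and \ref{lem:lower} bound the right side by $\max_q(f(q)+\sqrt s\,q)-\max f+o(1)$.
The right derivative at zero of $x\mapsto\max_q(f(q)+xq)$ is $q_*$. Thus
\begin{equation}\label{eq:R}
\limsup_{s\downarrow0}\ \limsup_{d\to\infty}R(r,s)\le q_* .
\end{equation}
In case (b), we use $\int L\log L\,d\gamma\le\log\|L\|^2$.
Lemma~\ref{lem:density} then gives $\mathcal I(r,0)\le\log2+Crd^4/m^3=o(md)$.
Also $\mathcal I(r,\sqrt s)\ge\frac{md}2\log(1+\sqrt s)$.
So \eqref{eq:R} holds with $q_*$ replaced by zero, and the rest of the proof is the same in both cases.

We return to the true model.
Let $\Delta=G-\E[G\mid AU,G_s]$ and $M_s=\E\|\Delta\|_\F^2/(md)$.
In the auxiliary model, one may use this estimator on $\mathcal G$ and zero elsewhere.
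Hence $M_s\ge1-R(r,s)-o(1)$.
The law of $(G,AU,G_s)$ is invariant under a common right rotation, so
\begin{equation}\label{eq:iso}
\E\,\Delta^\T\Delta=mM_sI_d .
\end{equation}

\emph{Step 2: the retained part of the data.}
We condition on the random choices of the attack.
Projecting onto a ball, we may assume $\|X'\|_\F\le\|X\|_\F$.
If $B=0$, inequality \eqref{eq:ret} below is trivial.
Otherwise, let $\Psi=xBG^\T+N'$, where $x=\sqrt s/\|B\|_2$ and $N'$ is new standard Gaussian noise.
This observation, and every weaker version of it, can be simulated from $G_s$.
The I-MMSE identity and \eqref{eq:iso} therefore give
\[
I(G;\Psi\mid AU)\ge\tfrac12x^2mM_s\|B\|_\F^2 .
\]
Let $\Pi_*$ minimize $\|BG^\T/\sqrt m-X'\Pi\|_\F$.
Conditioning on $\Pi_*$ costs at most $\log(2^mm!)$.
The information in a Gaussian channel is at most half the mean squared distance of the signal from any known center. Hence
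\[
I(G;\Psi\mid AU)\le m\log(2m)+\tfrac12x^2m\,\E\|BG^\T/\sqrt m-X'\Pi_*\|_\F^2 .
\]
Now $\|B\|_2^2\le\sum_i\|X_i\|_2^2$ and $\E\|G/\sqrt m-U\|_2^2=O(d/m)$.
The two inequalities and (A3) give, for fixed $s$,
\begin{equation}\label{eq:ret}
\E\min_\Pi\|BU^\T-X'\Pi\|_\F^2\ge M_s\|B\|_\F^2-o(\|X\|_\F^2).
\end{equation}

\emph{Step 3: the discarded part.}
For a uniform $k\times k$ orthogonal matrix $Q$, the variable $\langle M,Q\rangle$ is sub-Gaussian with variance proxy $C\|M\|_\F^2/k$.
Condition on $(O,A)$, so that only the $Q_i$ remain random.
For each $\Pi$, the variable $\langle X^\perp,X'\Pi\rangle$ is then centered and sub-Gaussian with variance proxy $C\max_i\|X_i\|_2^2\|X\|_\F^2/m$.
Therefore
\[
\E\max_\Pi\langle X^\perp,X'\Pi\rangle\le C\sqrt{\log m}\,\max_i\|X_i\|_2\,\|X\|_\F=o(\|X\|_\F^2).
\]
By \eqref{eq:split},
\[
\|X-X'\Pi\|_\F^2=\|BU^\T-X'\Pi\|_\F^2+\|X^\perp\|_\F^2-2\langle X^\perp,X'\Pi\rangle .
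\]
Thus $\varepsilon(X')\ge\rho M_s+1-\rho-o(1)\ge1-\rho R(r,s)-o(1)$.
Letting $s\downarrow0$ in \eqref{eq:R} proves the theorem.
\end{proof}

\subsection{Remarks on privacy analysis}
The results have three consequences for the design of the protocol.
\begin{itemize}
\item When the $F_i$ share a range, the equivalence with centralized analysis in \cite[Theorem 1]{source} holds almost surely once $r\ge d$.
Exact accuracy and asymptotically trivial reconstruction are therefore compatible for $d\le r\le(\lambda_p-\eta)r_0$ under the assumptions of Theorem~\ref{thm:main}.
\item Adding honest users can destroy privacy.
If the ranges are linearly independent and have dimension $\widetilde m$, then $d=c\widetilde m$.
For $p=4$, the threshold then falls like $c^{-3}$.
\item Gaussian anchors remove the threshold.
By rotation invariance, $AU$ is then independent of $G$, so $M_s=1/(1+s)$.
Steps 2 and 3 above give $\varepsilon(X')\ge1-o(1)$ for every $r$.
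\end{itemize}

The results also have limits.
For uniform anchors and $1<\alpha<4/3$, Theorems~\ref{thm:attack} and \ref{thm:privacy}(b) determine the order $m^4/d^3$ of the threshold, but we have not proved that the constant is sharp there.
The lower bound at $\alpha=4/3$ and the boundary cases $\alpha=3,5,\dots$ are not covered.
Algorithm~\ref{alg} searches the whole sphere, and we make no claim that it can be run in polynomial time.
Finally, the guarantee concerns reconstruction of randomly oriented data.
It is not differential privacy, and it does not exclude attacks that exploit known records or integer-valued features.

\section{Conclusions}
We determined the exact asymptotic protection that collaborative data analysis gives against a non-colluding analyst, for linear maps and randomly oriented data.
The recoverable fraction of the data is the product $\rho q_*$, with one factor for each privacy layer.
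The secrecy of the maps survives until the number of anchor samples reaches $\lambda_p\,p!\,\kappa_p^{-2}m^p/d^{p-1}$, and then fails abruptly.
The same formula is the sharp threshold of overcomplete ICA with random mixing.
The sharp constant for $d\ge m^{3/4}$ and the corresponding question for nonlinear maps are left for future work.

\begin{thebibliography}{99}
\bibitem{AGJ} A. Anandkumar, R. Ge, M. Janzamin, Sample complexity analysis for learning overcomplete latent variable models through tensor methods, arXiv:1408.0553.
\bibitem{AY} A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.
\bibitem{Bar} V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, Comm. Pure Appl. Math. 14 (1961).
\bibitem{DEL} P. Diaconis, M. Eaton, S. Lauritzen, Finite de Finetti theorems in linear models and multivariate analysis, Scand. J. Statist. 19 (1992).
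\bibitem{EK} A. El Alaoui, F. Krzakala, Estimation in the spiked Wigner model: a short proof of the replica formula, ISIT, 2018.
\bibitem{GVX} N. Goyal, S. Vempala, Y. Xiao, Fourier PCA and robust tensor decomposition, STOC, 2014.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{source} A. Imakura, A. Bogdanova, T. Yamazoe, K. Omote, T. Sakurai, Accuracy and privacy evaluations of collaborative data analysis, arXiv:2101.11144.
\bibitem{SMOTE} A. Imakura, M. Kihira, Y. Okada, T. Sakurai, Another use of SMOTE for interpretable data collaboration analysis, arXiv:2208.12458.
\bibitem{IS20} A. Imakura, T. Sakurai, Data collaboration analysis framework using centralization of individual intermediate representations for distributed data sets, ASCE-ASME J. Risk Uncertain. Eng. Syst. A 6 (2020).
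\bibitem{JLM} A. Jagannath, P. Lopatto, L. Miolane, Statistical thresholds for tensor PCA, Ann. Appl. Probab. 30 (2020).
\bibitem{Jan} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{JMX} A. V. Jha, D. Mazzali, J. Xu, Tensor decomposition beyond the spectral threshold, arXiv:2612.07768.
\bibitem{KXZ} F. Krzakala, J. Xu, L. Zdeborov\'a, Mutual information in rank-one matrix estimation, IEEE Information Theory Workshop, 2016.
\bibitem{LMLKZ} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborov\'a, Statistical and computational phase transitions in spiked tensor estimation, ISIT, 2017.
\bibitem{LKR} K. Liu, H. Kargupta, J. Ryan, Random projection-based multiplicative data perturbation for privacy preserving distributed data mining, IEEE Trans. Knowl. Data Eng. 18 (2006).
\bibitem{MR} R. H. Morsi, A. A. Rahman, Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization, arXiv:2609.06971.
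\bibitem{NR} P. Q. Nguyen, O. Regev, Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures, J. Cryptology 22 (2009).
\bibitem{NAA} K. Nosaka, Y. Suetake, Y. Takano, Y. Okada, A. Yoshise, Geometric data perturbation with noisy-anchor alignment for privacy-preserving collaborative learning, arXiv:2608.18749.
\bibitem{ODC} K. Nosaka, Y. Suetake, Y. Takano, A. Yoshise, Data collaboration analysis with orthonormal basis selection and alignment, arXiv:2403.02780.
\bibitem{PP} M. Payar\'o, D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{SST} Y. Sang, H. Shen, H. Tian, Effective reconstruction of data perturbed by random projections, IEEE Trans. Comput. 61 (2012).
\bibitem{kernel} Y. Suetake, Y. Kawakami, S. Ikeda, Y. Takano, Nonlinear data integration via kernel methods for data collaboration analysis, arXiv:2605.27219.
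\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{WS} K. Wang, A. Seigal, Identifiability of overcomplete independent component analysis, arXiv:2401.14709.
\end{thebibliography}
\end{document}
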